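# Exact order of discrete approximations for delay-differential inclusions with multivalued initial conditions and generic delays in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the worst-case error of Euler's method for free-endpoint Bolza problems governed by differential inclusions with $m$ constant delays and multivalued initial conditions. The data are Lipschitzian, the sets involved are compact and uniformly bounded, and no convexity is assumed. The delays are rounded to the mesh with an error $O(h)$, where $h$ is the step. Suppose that the state space is infinite-dimensional and has a largest Rademacher type $p>1$, and let $q=p/(p-1)$. We prove that for almost every vector of delays the error, both in optimal values and in trajectories, has the exact order $h^{1/(D+q)}$. The integer $D$ is computed from the delays by a subtractive algorithm and can be as large as $m-2$. Under the same assumptions, restricting the total variation of the initial function to $V$ causes a worst-case loss of exact order $V^{-1/(D+q)}$, even with exact delays and exact integration. For single-valued Lipschitzian initial conditions the error of Euler's method is $O(h^{1/q})$, whatever the delays.

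**Keywords:** optimal control, delay-differential inclusions, multivalued initial conditions, discrete approximations, order of convergence, noncommensurate delays, Rademacher type, bounded variation.

## 1. Introduction, problem formulation, and discussions

This paper concerns the accuracy of discrete approximations for delay systems in which the initial function is one of the unknowns. Let $X$ be a real Banach space, let $0<\Delta_1<\dots<\Delta_m<T$, and write
$$x_\Delta(t):=\big(x(t-\Delta_1),\dots,x(t-\Delta_m)\big).$$
The *generalized Bolza problem* $(P)$ is to minimize
$$J[x]:=\varphi(x(T))+\int_0^T f(x(t),x_\Delta(t),\dot x(t),t)\,dt \tag{1.1}$$
subject to
$$\dot x(t)\in F(x(t),x_\Delta(t),t)\quad\text{a.e. }t\in[0,T],\qquad x(0)=x_0, \tag{1.2}$$
$$x(t)\in C(t)\quad\text{a.e. }t\in[-\Delta_m,0). \tag{1.3}$$
Arcs are strongly measurable on $[-\Delta_m,0)$ and are indefinite Bochner integrals on $[0,T]$.

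For $m=1$, and with general endpoint constraints, this problem was studied by Mordukhovich, Wang and Wang (2008). They take a step that divides the delay, prove strong convergence for discrete problems penalized around a given minimizer, and derive Euler-Lagrange conditions. Their construction suggests a quantitative question. *How far is the optimal value of the plain Euler discretization from that of $(P)$, and what changes when there are several delays, so that no mesh fits them all?*

Rounding the delays is harmless for a fixed Lipschitzian initial function. Under (1.3), however, nearly optimal initial functions may oscillate on arbitrarily fine scales, and the problem compares their values at points that differ by $\Delta_i-\Delta_j$. We show that this changes the order of convergence.

Let $X$ be infinite-dimensional with a largest type $p>1$, and let $q=p/(p-1)$. For almost every $\Delta$, and every rounding within $O(h)$, the worst-case error over the Lipschitzian class of Section 2 is bounded above and below by constant multiples of
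$$h^{1/(D+q)}. \tag{1.4}$$
Here $D=D(\Delta)$ is an explicitly computable integer. In an infinite-dimensional Hilbert space, (1.4) gives the following orders.

| Delays (almost all in each region) | Order |
|---|---|
| $m\le2$ | $1/2$ |
| $m=3$ and $\Delta_3>\Delta_1+\Delta_2$ | $1/2$ |
| $m=3$ and $\Delta_3<\Delta_1+\Delta_2$ | $1/3$ |
| $m\ge3$ and $\Delta_m<\Delta_1+\Delta_{m-1}$ | $1/m$ |

The argument has three parts.

**(a)** A *reduction of the delays* identifies $D$. It is the dimension of the lattice along which the values of the initial function interact.

**(b)** For the *upper estimate*, we partition the mesh into blocks of about $R^D$ points and copy a randomly shifted piece of a given trajectory onto each block. The boundaries between blocks cost $1/R$, and the sampling error is $(R^Dh)^{1/q}$. Balancing these gives (1.4).

**(c)** For the *lower estimate*, we construct problems that require many different constant patterns to be mixed in equal proportions. Mixing costs nothing in continuous time. On a mesh it forces one of the two losses in (b). These problems have a constant convex $C$ and a single-valued $F$, but a nonconvex integrand.

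For nondelayed Lipschitzian inclusions in finite dimensions, Dontchev and Farkhi (1989) obtained first-order estimates in the convex case. The nonconvex case was treated by Grammel (2003), with order $1/2$, and by Sandberg (2009), with order one. The difficulties that noncommensurate shifts create for relaxation go back to Rosenblueth and Vinter (1991) and Warga and Zhu (1992); see also Stepanov (2002). Bonalli, Hérissé and Trélat (2019) give conditions for continuity of extremals with respect to delays. Caponigro et al. (2018) estimate the loss from total variation regularization in nondelayed problems. We know of no earlier result that determines an order of approximation for $(P)$, or that exhibits a loss of order caused by multivalued initial conditions.

Several of our tools are borrowed. The reduction is a form of the subtractive algorithm used to extend the Fine-Wilf theorem to several periods (Castelli, Mignosi and Restivo, 1999; Tijdeman and Zamboni, 2003). Its dynamical counterpart is described by Dynnikov, Hubert and Skripchenko (2020). The partition is a quantitative Rokhlin-type lemma, proved by the random covering device of Calinescu, Karloff and Rabani (2005). The use of type to control sampling errors is Maurey's empirical method (Pisier, 1981), which accounts for the exponent $1/q$ when $D=0$.

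Section 2 introduces the discrete problems and the reduction, and Section 3 collects standard tools. Sections 4 and 5 prove the upper and lower estimates. Section 6 combines them, and Section 7 treats initial functions of bounded variation.

We write $\mathbb B$ for the closed unit ball, $\|\cdot\|_\infty$ for the uniform norm on $[0,T]$, $|k|$ for the $\ell_1$-norm of a finite vector, and $|A|$ for the measure of a set. Products carry the sum norm, and $q$ is always conjugate to $p$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $X,p,T,\Delta$ and the rounding constant $\kappa$ below. The step $h$ is assumed small in terms of the same quantities.

## 2. Discrete approximations and reduction of delays

This section defines the errors to be estimated and the arithmetic quantities that govern them. Let $\mathcal P$ be the class of data $(C,F,f,\varphi,x_0)$ that satisfy the following *standing assumptions*.

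**(H1)** The mappings $C\colon\mathbb R\rightrightarrows X$ and $F\colon X\times X^m\times\mathbb R\rightrightarrows X$ have nonempty compact values in $\mathbb B$ and are 1-Lipschitzian in the Hausdorff metric.

**(H2)** The functions $\varphi$ and $f$ are 1-Lipschitzian, and $|f|\le1$.

Fix $\kappa\ge1$. For $h=T/N$, a *rounding* is any $\Delta^h\in h\mathbb Z^m$ with $|\Delta_i^h-\Delta_i|\le\kappa h$ for all $i$. Put $t_j=jh$. The problem $(P_h)$ is to minimize
$$\varphi(x(T))+h\sum_{j=0}^{N-1}f\Big(x(t_j),x_{\Delta^h}(t_j),\frac{x(t_{j+1})-x(t_j)}h,t_j\Big)$$
subject to $x(0)=x_0$ and
$$\begin{cases}x(t_{j+1})\in x(t_j)+hF(x(t_j),x_{\Delta^h}(t_j),t_j),&0\le t_j<T,\\ x(t_j)\in C(t_j),&-\Delta_m^h\le t_j<0.\end{cases}$$
Discrete arcs are extended as step functions on the initial interval and piecewise linearly on $[0,T]$.

A *scheme* $(\delta,\sigma)$ is either the *exact* pair $(\Delta,0)$ or a *rounded* pair $(\Delta^h,h)$. Put $[t]=\sigma\lfloor t/\sigma\rfloor$ if $\sigma>0$ and $[t]=t$ otherwise. In both cases the dynamics read
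$$\dot x(t)\in F\big(x([t]),x_\delta([t]),[t]\big)\quad\text{a.e. }t\in[0,T]. \tag{2.1}$$

For a given rounding, the *error in optimal values* is
$$e(h):=\sup_{\mathcal P}\big|\inf(P_h)-\inf(P)\big|.$$
Each feasible arc determines a pair $(x|_{[0,T]},\text{cost of }x)$ in $C([0,T];X)\times\mathbb R$. The *error in trajectories* $E(h)$ is the supremum over $\mathcal P$ of the Hausdorff distance between the sets of such pairs for $(P)$ and $(P_h)$. Clearly $e(h)\le E(h)$.

A *period system* is a tuple $(L;d_1,\dots,d_n)$ with $L>0$, $n\ge0$ and $0\le d_i<L$. Its *edges of type* $i$ are the pairs $(u,u+d_i)$ with $0\le u<L-d_i$. A set of edges is measured by the Lebesgue measure of the left ends, summed over types.

The *initial system* of $\Delta$ is
$$L=\Delta_m,\qquad d_i=\Delta_m-\Delta_i,\quad i=1,\dots,m-1.$$
If the initial interval is translated onto $[0,L)$, then at a time $t<\Delta_i$ the delays $\Delta_m$ and $\Delta_i$ read the initial function at the two ends of the edge $(t,t+d_i)$.

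The *pivot* $a$ of a system is its least positive period, with ties resolved by the lowest index. A system is *terminal* if it has no positive period, or if $a+d_i\le L$ for all $i$. A nonterminal system is *reduced* as follows:

- subtract $a$ from $L$ and from every positive period other than the pivot;
- delete the pivot if it is not smaller than the new length.

We call $\Delta$ *regular* if repeated reduction of its initial system reaches a terminal system $(L^*;d^*)$, $d^*\in\mathbb R^n$. We then put
$$r:=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{d_1^*,\dots,d_n^*\},\qquad D:=\max\{r-1,0\}. \tag{2.2}$$
A regular vector is *Diophantine* if, for some $c>0$,
$$|k\cdot d^*|\ge c|k|^{-D-1}\quad\text{for all }k\in\mathbb Z^n\setminus\{0\}. \tag{2.3}$$

Given a regular $\Delta$, apply *the same sequence* of subtractions and deletions to the initial system of $\Delta^h$. The resulting *rounded systems* differ from the exact ones by $O(h)$. Their pivots are understood to have the same indices as the exact pivots. Let $d^{*h}$ be the last vector of periods, and define
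$$\rho_h:=\inf\big\{|k|\ \big|\ k\in\mathbb Z^n,\ \text{exactly one of }k\cdot d^*,\ k\cdot d^{*h}\text{ is zero}\big\}, \tag{2.4}$$
with $\inf\emptyset=\infty$.

**Proposition 1 (arithmetic of the delays).**

(i) *If $m\le3$, or if the delays are rationally independent, then $\Delta$ is regular. Almost every $\Delta$ is Diophantine.*

(ii) *For regular $\Delta$ we have $D\le\max\{m-2,0\}$. If $m\ge2$, $\Delta_m\le\Delta_1+\Delta_{m-1}$, and the initial periods are rationally independent, then $\Delta$ is regular and $D=m-2$. For $m=3$ we have $D=0$ in all other cases.*

(iii) *If $\Delta$ is Diophantine, then $\rho_h\gtrsim h^{-1/(D+2)}$. If $\Delta$ is regular and $D\ge1$, then $\rho_h\lesssim h^{-1/D}$.*

*Proof.* (i) Suppose that the reduction never stops. From some stage on, the number $s\ge1$ of positive periods is constant. For these periods put $b_i=L-d_i>0$. A step changes only the $b_i$ of the pivot, whose new value is $L-2a$. Hence $\sum b_i-L$ is invariant.

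The pivots have a finite sum, so they tend to zero. If the lengths had a positive limit, the $b_i$ would stay bounded away from zero, and the system would become terminal. Thus the lengths tend to zero, and so $\sum b_i=L$. This is impossible for $s=1$, and for $s=2$ it makes the system terminal. Therefore $m\ge4$. At every stage the length and the periods are linearly independent integer forms in $\Delta$, so the identity $\sum b_i=L$ is a nontrivial rational relation between the delays.

For rationally independent $\Delta$, either $n=0$, or $n=D+1$ and $d^*$ is the image of $\Delta$ under one of countably many surjective linear maps. In a bounded part of $\mathbb R^n$, the set where $|k\cdot y|<|k|^{-n}$ has measure $O(|k|^{-n-1})$. The Borel-Cantelli lemma gives (2.3) almost everywhere.

(ii) There are at most $m-1$ periods, and the inequality $\Delta_m\le\Delta_1+\Delta_{m-1}$ says that the initial system is terminal. If $m=3$ and it fails, then the invariant $L-d_1-d_2$ is negative. No system with two positive periods can then be terminal, so $r\le1$. We also have $r\le1$ if $d_1/d_2$ is rational.

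(iii) In the Diophantine case, every $k$ in (2.4) satisfies
$$|k|^{-D-1}\lesssim|k\cdot(d^*-d^{*h})|\lesssim|k|h,$$
which gives the first estimate. For the second, choose $D+1$ independent terminal periods and coefficients in $\{0,\dots,R-1\}$. The $R^{D+1}$ exact combinations are distinct, whereas the rounded ones take $O(R/h)$ values. Two of the latter coincide for some $R\lesssim h^{-1/D}$. ∎

For example, $(\sqrt2,2,3)$ and $(\sqrt2,2,4)$ are both Diophantine, with $D=1$ and $D=0$, respectively.

A rounding is *faithful* if $k\cdot d^*=0$ implies $k\cdot d^{*h}=0$ for $k\in\mathbb Z^n$. An unfaithful rounding violates a member of a fixed basis of the lattice of relations, so it has $\rho_h\lesssim1$. For a faithful rounding, zero periods remain zero at every stage, because a zero period is never changed again. Hence all rounded systems are period systems when $h$ is small.

Every step $\Sigma\to\Sigma^+$, exact or faithfully rounded, has the following two properties.

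**(R1)** If $d_i>0$ is not the pivot, then $(u,u+d_i)$ is an edge of $\Sigma$ if and only if $(u,u+d_i-a)$ is an edge of type $i$ of $\Sigma^+$. Their right ends are joined by a pivot edge of $\Sigma$.

**(R2)** Pivot edges contained in $[0,L-a)$ are edges of $\Sigma^+$, unless the pivot is deleted. In that case they have measure $(L-2a)_+$, which is zero for exact systems and $O(h)$ for rounded ones.

## 3. Tools of Banach space geometry and set-valued analysis

We now record the known results used below. A space $X$ has *type* $p\in[1,2]$ if there is a constant $K$ such that
$$\Big(\mathsf E\Big\|\sum_j\epsilon_jx_j\Big\|^4\Big)^{1/4}\le K\Big(\sum_j\|x_j\|^p\Big)^{1/p}$$
for all finite families in $X$, where the $\epsilon_j$ are independent random signs. By Kahane's inequality, the use of the fourth moment does not affect the definition. Symmetrization gives
$$\Big(\mathsf E\Big\|\sum_jY_j\Big\|^4\Big)^{1/4}\le2K\Big(\sum_j\operatorname{ess\,sup}\|Y_j\|^p\Big)^{1/p} \tag{3.1}$$
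for independent centered random vectors; see Ledoux and Talagrand (1991).

Let $p_X$ be the supremum of the types of $X$. It is unchanged on passing to a closed subspace of finite codimension. For infinite-dimensional $L^s$ spaces with $1<s<\infty$, it is attained and equals $\min\{s,2\}$.

We use the theorem of Maurey and Pisier (1976) in the following form; see also Milman and Schechtman (1986). *If $\dim X=\infty$, $p_X\le p\le2$ and $M\in\mathbb N$, then there is a linear map $U\colon\mathbb R^M\to X$ with*
$$\tfrac14\|\alpha\|_p\le\|U\alpha\|\le\tfrac12\|\alpha\|_p\quad\text{for all }\alpha\in\mathbb R^M. \tag{3.2}$$

Further, a compact-valued 1-Lipschitzian mapping on a compact interval has a 1-Lipschitzian selection through every point of its graph (Belov and Chistyakov, 2000). Finally, we need a version of the estimate of Filippov (1967).

**Lemma 1 (correction of approximate trajectories).** *Assume* (H1). *Let $y$ be an arc that meets all the requirements of a scheme except possibly* (2.1). *Then there is a feasible arc $x$ with the same initial function such that*
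$$\|x-y\|_\infty\lesssim\int_0^T\operatorname{dist}\big(\dot y(t);F(y([t]),y_\delta([t]),[t])\big)\,dt.$$

*Proof.* Start from $x^0=y$ and keep the initial data fixed. Choose $\dot x^{k+1}(t)$ measurably as a point of $F(x^k([t]),x^k_\delta([t]),[t])$ nearest to $\dot x^k(t)$, constant on mesh cells if $\sigma>0$. Measurable selection applies because these compact sets lie, for almost all $t$, in one separable subspace.

The functions $G_k(t)=\int_0^t\|\dot x^{k+1}-\dot x^k\|$ satisfy $\dot G_k\le(m+1)G_{k-1}$. Hence $G_k(T)\le G_0(T)((m+1)T)^k/k!$. The derivatives converge in $L^1$, and the limit arc is feasible and satisfies the estimate. ∎

In particular, both problems have feasible arcs, and $E(h)\lesssim1$.

## 4. Upper error estimates for delay-differential inclusions

The goal of this section is to transfer trajectories from a *source* scheme $(\delta',\sigma')$ to a *target* scheme $(\delta,\sigma)$. Primes refer to the source throughout.

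Let $(L;d)$ be a period system of the target, and let $d'$ be the corresponding source periods. A *chart* is a step function $(\pi,\theta)\colon[0,L)\to\mathbb Z\times\mathbb R$. The level sets of $\pi$ are its *blocks*. An edge of type $i$ is *cut* unless
$$\pi(u+d_i)=\pi(u)\quad\text{and}\quad\theta(u+d_i)=\theta(u)+d_i'. \tag{4.1}$$
We write $\beta$ for the measure of the cut edges, $\mu$ for the largest measure of a block, and $\nu$ for the number of steps. The *displacement* is $\sup_u|\theta(u)-u|$. If $\sigma>0$, charts are required to be constant on mesh cells.

**Lemma 2 (transfer of trajectories).** *Let $X$ have type $p\in(1,2]$, and assume* (H1), (H2). *Take a chart on the initial system of the target. Let $\eta\in(0,1]$ be an upper bound for its displacement and for $\sigma$, $\sigma'$ and $|\delta-\delta'|$. Then for every feasible source arc $x'$ there is a feasible target arc $x$ such that*
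$$\|x-x'\|_\infty+|\text{cost of }x-\text{cost of }x'|\lesssim\beta+\eta^{1/2}+\mu^{1/q}. \tag{4.2}$$
*If $\sigma=0$, the initial function of $x$ has total variation at most $2\nu+L$.*

*Proof.* Pass to $X\times\mathbb R$, with initial point $(x_0,0)$, initial sets $C(t)\times\{0\}$, and velocity sets
$$\{(v,f(x,y,v,t))\mid v\in F(x,y,t)\}.$$
The type is unchanged, and (H1) holds with 3 in place of 1, which affects only the constants. It therefore suffices to estimate the trajectories.

*Step 1: random sampling.* Extend the chart to $[L,T)$ by cutting this interval into pieces of length at most $\min\{\mu,\eta\}$, using mesh cells if $\sigma>0$. Each piece is a new block, on which $\theta$ equals its left end.

Put $\varepsilon=\eta^{1/2}$. Take independent variables $\xi_j$, uniform on $[0,\varepsilon]$, and set
$$\tau(t):=\theta(t)+\xi_{\pi(t)},\qquad\text{so that}\quad|\tau(t)-t|\le2\varepsilon.$$
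The function $\tau$ has finitely many values, each with an absolutely continuous law. Almost surely, the sampling below therefore avoids the null sets on which the source constraints fail.

Let $v'$ be $\dot x'$ extended by zero outside $[0,T)$. Let $\zeta'$ be the initial function of $x'$, extended to $\mathbb R$ by a selection of $C$. Define
$$y(t):=x_0+\int_0^tv'(\tau(s))\,ds\quad(0\le t\le T),\qquad\widetilde\zeta(u-L):=\zeta'(\tau(u)-L')\quad(0\le u<L).$$
By (H1), $\operatorname{dist}(\widetilde\zeta(s);C(s))\le4\varepsilon$.

If $\sigma>0$, replace $\widetilde\zeta$ on each mesh cell by a nearest point of $C$ at the left end of the cell. If $\sigma=0$, take such a nearest point at the left end of each step and continue it by a 1-Lipschitzian selection. The steps have length at most $2\eta$. In both cases we obtain an admissible initial function $\zeta$ with $\sup\|\zeta-\widetilde\zeta\|\le6\varepsilon$. For $\sigma=0$ its variation is at most $2\nu+L$. Put $y=\zeta$ on $[-L,0)$.

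*Step 2: the distance from $y$ to $x'$.* The average $\bar v(s)=\varepsilon^{-1}\int_s^{s+\varepsilon}v'$ is Lipschitzian with constant $O(1/\varepsilon)$, and $\mathsf E\,v'(\tau(t))=\bar v(\theta(t))$. The primitives of $\bar v$ and $v'$ vanishing at $0$ differ by $O(\varepsilon)$. Hence
$$\|\mathsf Ey-x'\|_\infty\lesssim\eta/\varepsilon+\varepsilon\lesssim\varepsilon.$$

Let $Z=y-\mathsf Ey$ on $[0,T]$. For $s<t$, the increment $Z(t)-Z(s)$ is a sum of independent centered vectors, one for each block. Their norms are $O(\mu_j)$, where $\mu_j=|\pi^{-1}(j)\cap[s,t]|$. Since $\sum_j\mu_j^p\le\mu^{p-1}(t-s)$, inequality (3.1) gives
$$\big(\mathsf E\|Z(t)-Z(s)\|^4\big)^{1/4}\lesssim\mu^{1/q}(t-s)^{1/p}.$$
The function $Z$ is continuous and vanishes at $0$. Its uniform norm is thus at most the sum, over all dyadic partitions of $[0,T]$, of the largest increment in each partition. Consequently
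$$\mathsf E\|Z\|_\infty\lesssim\mu^{1/q}\sum_{l\ge0}2^{l/4}2^{-l/p}\lesssim\mu^{1/q}.$$
Fix an outcome, outside the exceptional null event, for which
$$\|y-x'\|_\infty\lesssim\varepsilon+\mu^{1/q}. \tag{4.3}$$

*Step 3: the defect of $y$.* Discard the left ends of cut edges and the times within $4\varepsilon$ of $0,T,\delta_1,\dots,\delta_m$. The discarded set has measure $O(\beta+\varepsilon)$, and the integrand in Lemma 1 is bounded on it.

For any other $t$, write $\tau=\tau(t)$. Then
$$\dot y(t)=v'(\tau)\in F\big(x'([\tau]'),x'_{\delta'}([\tau]'),[\tau]'\big).$$
We compare these arguments with $(y([t]),y_\delta([t]),[t])$. The times, the current states, and the delayed states with $t>\delta_i$ differ by $O(\varepsilon+\|y-x'\|_\infty)$. If $t<\delta_i$, then $\tau<\delta_i'$. With the convention $d_m=d_m'=0$, property (4.1) gives
$$x'([\tau]'-\delta_i')=\zeta'(\tau+d_i'-L')=\zeta'(\tau(t+d_i)-L')=\widetilde\zeta(t-\delta_i).$$
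This point is within $6\varepsilon$ of $y([t]-\delta_i)$. By (4.3), the integral in Lemma 1 is $O(\beta+\varepsilon+\mu^{1/q})$. That lemma and (4.3) yield (4.2). ∎

To construct charts for a regular $\Delta$, fix a basis of positive elements for the group generated by the $d_i^*$. Write its members as integer combinations of the $d_i^*$. Let $g,g'\in\mathbb R^r$ be the same combinations of the terminal periods of the target and the source. If the rounding is faithful, these terminal periods equal $k^i\cdot g$ and $k^i\cdot g'$, respectively, for fixed vectors $k^i\in\mathbb Z^r$.

**Lemma 3 (existence of charts).** *Let $\Delta$ be regular. Suppose that one scheme is exact and the other is exact or faithfully rounded, and put $h=0$ if both are exact. Let $R\in\mathbb N$ and $0<w\le1$, with $w=h$ if the target is rounded. If $D\ge1$, assume that the numbers $k\cdot g$, $k\in Q:=\{0,\dots,R-1\}^r$, are at mutual distances at least $w$. Then the initial system of the target has a chart with*
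$$\beta\lesssim1/R+h,\qquad\mu\lesssim R^Dw.$$
*Its displacement is $O(w+Rh)$ if $D\ge1$ and $O(w+h)$ if $D=0$. If both schemes are exact, then also $\nu\lesssim1/w$.*

*Proof.* We first construct a chart on the terminal system, whose length we denote by $L$.

*Case 1: $D=0$.* If $r=1$, write $u=lg+s$ with $l\in\mathbb Z$ and $0\le s<g$, and put
$$\pi(u)=\lfloor s/w\rfloor,\qquad\theta(u)=lg'+w\pi(u).$$
If $r=0$, put $\pi(u)=\lfloor u/w\rfloor$ and $\theta=w\pi$. No edge is cut, and the other bounds are immediate.

*Case 2: $D\ge1$.* Let $B$ be the disjoint union of the intervals $k\cdot g+[0,w)$, $k\in Q$. Take a bounded interval $I$ containing the closure of $[0,L)-B$. Choose $z_1,\dots,z_{j_0}$ independently and uniformly from $I$, or from $I\cap h\mathbb Z$ if the target is rounded.

We say that $u$ has *label* $k$ in the tile $z_j+B$ if $u\in z_j+k\cdot g+[0,w)$. For $u\in[0,L)$, all labels have the same probability, which does not depend on $u$. Let $P$ be the probability that a given tile contains $u$, and choose $j_0$ with $(1-P)^{j_0}\le1/R$.

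If the first tile containing $u$ is the $j$-th, and $u$ has label $k$ there, put
$$\pi(u)=j,\qquad\theta(u)=z_j+k\cdot g'.$$
Group the uncovered points into new blocks according to $\lfloor u/w\rfloor$, and put $\theta(u)=w\lfloor u/w\rfloor$ there.

The displacement is $O(w+Rh)$. Once $k_2,\dots,k_r$ are fixed, only $O(1)$ values of $k_1$ give an interval of a given tile that meets $[0,L)$. Hence $\mu\lesssim R^{r-1}w=R^Dw$.

Consider an edge $(u,u+k^i\cdot g)$. With probability at least $(1-|k^i|/R)P$, a given tile contains its two ends with labels of the form $k$ and $k+k^i$. The probability that the tile meets the pair of ends in any other way is therefore at most $2P|k^i|/R$. The probability that it meets the pair at all is at least $P$. Looking at the first tile that meets the pair, we find that the edge is cut with probability at most $(2|k^i|+1)/R$. Thus $\mathsf E\beta\lesssim1/R$.

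Suppose that both schemes are exact, so that $P=R^rw/|I|$. Every discontinuity of the chart is either a point of $w\mathbb Z$, or an endpoint of an interval of a tile that lies in no earlier tile. The expected number of endpoints of the second kind in $[0,L)$ is at most
$$\sum_{j\ge1}\frac{2R^rL}{|I|}(1-P)^{j-1}=\frac{2L}w.$$
By Markov's inequality, some outcome satisfies the bounds on $\beta$ and $\nu$ simultaneously.

It remains, in both cases, to undo the finitely many reduction steps. Consider a step $\Sigma\to\Sigma^+$, where $\Sigma$ has length $L$ and pivot $a$, and suppose that a chart is given on $[0,L-a)$. For $u\in[L-a,L)$ with $u\ge a$, put
$$\pi(u)=\pi(u-a),\qquad\theta(u)=\theta(u-a)+a'.$$
Treat any remaining points as the uncovered points in Case 2.

Pivot edges ending in $[L-a,L)$ are not cut. By (R1) and (R2), the new cut measure is at most a constant times the old one, plus $O(h)$. Edges with zero period are never cut. The old blocks at most double in measure, and the new ones have measure at most $w$. The displacement increases by $O(h+w)$. The number of steps is at most twice the old number plus $O(1/w)$. All the stated bounds are therefore preserved. ∎

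**Theorem 1 (upper error estimate).** *Let $X$ have type $p\in(1,2]$, and let $\Delta$ be regular. Then every rounding satisfies*
$$E(h)\lesssim h^{1/(D+q)}+\rho_h^{-1}.$$

*Proof.* For an unfaithful rounding this follows from $\rho_h\lesssim1$ and $E(h)\lesssim1$. For a faithful one, take
$$R=\big\lceil\min\{h^{-1/(D+q)},c\rho_h\}\big\rceil$$
with a small constant $c>0$.

When the target is rounded, the numbers $k\cdot g$, $k\in Q$, are distinct by (2.4). They belong to $h\mathbb Z$, so Lemma 3 applies with $w=h$. When the target is exact, they are distinct by independence, and the lemma applies with a sufficiently small $w\le h$. In both directions,
$$\beta\lesssim h^{1/(D+q)}+\rho_h^{-1},\qquad\mu^{1/q}\lesssim(R^Dh)^{1/q}\lesssim h^{1/(D+q)}.$$
If $D=0$, we can take $\eta\lesssim h$, and then $\eta^{1/2}\lesssim h^{1/q}$. If $D\ge1$, then $D+q\ge3$. We can take $\eta\lesssim Rh\lesssim h^{2/3}$, so that $\eta^{1/2}\lesssim h^{1/(D+q)}$. Lemma 2, applied in both directions, completes the proof. ∎

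**Remark 1.** If $C$ is single-valued, the initial function is Lipschitzian. Step 3 of Lemma 2 then does not need (4.1), and $\beta$ can be omitted from (4.2). The chart $\pi(u)=\lfloor u/h\rfloor$, $\theta=h\pi$ gives the error $O(h^{1/q})$ for *every* $\Delta$. The dependence on $D$ is thus due to the multivalued initial condition.

## 5. Lower error estimates for optimal values

We show next that both terms in Theorem 1 are needed, already for optimal values. The two proofs share one inequality.

Let $Y$ be either $\mathbb R/\mathbb Z$, with $|y|_Y$ the distance to zero, or $\mathbb Z$, with $|0|_Y=0$ and $|y|_Y=1$ otherwise. For the initial system of a scheme, a measurable $\psi\colon[0,L)\to Y$, and $\gamma\in Y^{m-1}$, define the *energy*
$$\mathcal E(\psi,\gamma):=\sum_{i=1}^{m-1}\int_0^{L-d_i}|\psi(u+d_i)-\psi(u)-\gamma_i|_Y\,du.$$
Let $\gamma^*\in Y^n$ be obtained from $\gamma$ by the subtractions and deletions that are applied to the periods.

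**Lemma 4 (energy and long translations).** *Let $\Delta$ be regular, and let the scheme $(\delta,\sigma)$ be exact or faithfully rounded. Denote its terminal system by $(\widehat L;\widehat d)$ and the pivot of that system by $a$, with $a=\widehat L$ if there is no positive period. Then there is $\Psi\colon\mathbb R\to Y$, equal to $\psi$ on $[0,a)$ and $a$-periodic when $\gamma=0$, such that*
$$\int_0^a|\Psi(u+k\cdot\widehat d)-\Psi(u)-k\cdot\gamma^*|_Y\,du\lesssim|k|\big(\mathcal E(\psi,\gamma)+\sigma\big),\qquad k\in\mathbb Z^n. \tag{5.1}$$

*Proof.* Define the energy of each reduced system in the same way, restricting $\psi$ and transforming $\gamma$. By (R1) and the triangle inequality, one step increases the energy by at most a constant factor. The terminal energy is therefore $O(\mathcal E)$, where $\mathcal E=\mathcal E(\psi,\gamma)$.

Let $\gamma_0$ be the component of $\gamma^*$ that belongs to the pivot, or zero if there is no pivot. Put $\Psi(u+la)=\psi(u)+l\gamma_0$ for $u\in[0,a)$ and $l\in\mathbb Z$. Telescoping along pivot edges gives
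$$\int_0^{\widehat L}|\Psi-\psi|_Y\,du\lesssim\mathcal E.$$
Since $a+\widehat d_i\le\widehat L+O(\sigma)$, this proves (5.1) for the unit coordinate vectors. The integrand in (5.1) is $a$-periodic, so the integral is an even and subadditive function of $k$. The general case follows. ∎

**Theorem 2 (loss caused by integer relations).** *Let $\dim X\ge2$, and let $\Delta$ be regular. Then $e(h)\gtrsim\rho_h^{-1}$ for every rounding. In particular, $e(h)\gtrsim h^{1/D}$ if $D\ge1$.*

*Proof.* Fix a bi-Lipschitz embedding $\iota$ of $Y=\mathbb R/\mathbb Z$ into $\mathbb B$. Take $C=\iota(Y)$, $F=\{0\}$, $\varphi=0$ and $\|x_0\|=3$. Given $\gamma$, define $f_i$ on $(C\cup\{x_0\})^2$ by
$$f_i(\iota(s),\iota(s'))=|s-s'-\gamma_i|_Y,$$
and by zero when either argument is $x_0$. These functions are Lipschitzian uniformly in $\gamma$. They extend to $X^2$ with the same constants and with values in $[0,1]$.

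Put $f=c\sum_{i<m}f_i(y_i,y_m)$, where $y_i$ is the $i$-th delayed argument and $c>0$ is small enough for (H2). In either scheme, the initial function $x(u-L)=\iota(\psi(u))$ has cost $c\,\mathcal E(\psi,\gamma)$. Let $d$ and $d^h$ denote the exact and rounded initial periods.

*Case 1: the rounding is unfaithful.* There is $k$ with $|k|\lesssim1$ and $k\cdot d^*=0\ne k\cdot d^{*h}$. Put $\omega=(2k\cdot d^{*h})^{-1}$ and $\gamma=\omega d^h$ modulo 1. The function $\psi(u)=\omega h\lfloor u/h\rfloor$ shows that $\inf(P_h)=0$. Since $k\cdot\gamma^*=1/2$, the left-hand side of (5.1) for the exact scheme equals $a/2$ for every $\psi$. Hence $\inf(P)\gtrsim1\ge\rho_h^{-1}$.

*Case 2: the rounding is faithful.* We may assume $\rho_h<\infty$. There is $k$ with $|k|=\rho_h$ and $k\cdot d^{*h}=0\ne k\cdot d^*$. Put $\omega=(2k\cdot d^*)^{-1}$ and $\gamma=\omega d$ modulo 1. Now $\psi(u)=\omega u$ gives $\inf(P)=0$, and (5.1) for the rounded scheme gives $\inf(P_h)+h\gtrsim\rho_h^{-1}$. Finally $e(h)\gtrsim h$, as the integrand $f=\min\{|t|,T\}/(1+T)$ with $\varphi=0$ shows. Hence $e(h)\gtrsim\rho_h^{-1}$.

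The last assertion follows from Proposition 1(iii). ∎

The second source of error is the cost of mixing. Let $S_M$ be the probability simplex in $\mathbb R^M$, with barycenter $\bar\alpha$, and let $p\in(1,2]$. For the initial system of a scheme, with $d_m=0$, and a measurable $\alpha\colon[0,L)\to S_M$, put
$$\mathcal Q(\alpha):=\sum_{i=1}^m\int_0^{L-d_i}\big(1-\alpha(u+d_i)\cdot\alpha(u)\big)\,du,$$
$$\Phi_M(\alpha):=\mathcal Q(\alpha)+\Big\|\int_0^L(\alpha(u)-\bar\alpha)\,du\Big\|_p.$$

**Lemma 5 (cost of mixing).** *Let $\Delta$ be regular.*

(i) *For the exact scheme, $\inf\Phi_M=0$ for every $M$.*

(ii) *Fix $c_0>0$. Suppose that $\rho_h\ge c_0h^{-1/(D+q)}$ and $M\ge h^{-2}$. Then, for the rounded scheme and small $h$, every $\alpha$ that is constant on mesh cells satisfies $\Phi_M(\alpha)\gtrsim h^{1/(D+q)}$. The constants may depend on $c_0$.*

(iii) *Let $\Delta$ be Diophantine, let $V$ be large, and let $M\ge V^2$. Then, for the exact scheme, every $\alpha$ whose total variation in $\ell_p$ is at most $V$ satisfies $\Phi_M(\alpha)\gtrsim V^{-1/(D+q)}$.*

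*Proof.* (i) By Dirichlet's theorem, there are numbers $\omega\to\infty$ for which all $\omega d_i$ tend to zero modulo 1. Let $\alpha(u)$ be the vertex with index $1+\lfloor M\{\omega u\}\rfloor$, where $\{\cdot\}$ is the fractional part. Then $\mathcal Q(\alpha)\to0$ and $\int_0^L\alpha\to L\bar\alpha$.

We prove (ii) and (iii) together, writing $V=1/h$ in (ii). The rounding in (ii) is faithful for small $h$, since $\rho_h$ is large.

*Step 1: coloring.* Take $\lambda\in(1/2,3/4)$. Put $\psi(u)=j$ if $\alpha_j(u)>\lambda$, and $\psi(u)=0$ if there is no such $j$. For $\alpha,\alpha'\in S_M$ and every $j$,
$$\alpha\cdot\alpha'\le\max_l\alpha_l,\qquad\alpha\cdot\alpha'\le\alpha_j'+1-\alpha_j.$$
Thus $\alpha\cdot\alpha'>3/4$ forces each vector to have a coordinate above $3/4$, and these coordinates must have the same index. With $Y=\mathbb Z$ we obtain
$$\mathcal E(\psi,0)\le4\mathcal Q(\alpha),\qquad|\{\psi=0\}|\le4\mathcal Q(\alpha). \tag{5.2}$$
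Let $a$ and $\widehat d$ be as in Lemma 4. Regard the sets $A_j=\{u\in[0,a)\mid\psi(u)=j\}$, $j\ge1$, as subsets of $\mathbb R/a\mathbb Z$. Since $\alpha_j>1/2$ on $A_j$,
$$\Big(\sum_j|A_j|^p\Big)^{1/p}\le2\Phi_M(\alpha)+2LM^{-1/q}. \tag{5.3}$$

*Step 2: counting.* Put $R=\lfloor cV^{1/(D+q)}\rfloor$ with a small constant $c>0$. If $D\ge1$, choose $D$ exact terminal periods that, together with the pivot, are rationally independent. Let $\mathcal K\subset\mathbb Z^n$ consist of the $R^D$ vectors with entries in $\{0,\dots,R-1\}$ in these $D$ places and zeros elsewhere. If $D=0$, let $\mathcal K=\{0\}$. Define
$$n_j:=\operatorname*{ess\,sup}_u\#\{k\in\mathcal K\mid u+k\cdot\widehat d\in A_j\}\le R^D.$$
We claim that, for a suitable $\lambda$,
$$\sum_jn_j\lesssim V. \tag{5.4}$$

In (ii), a coincidence between two of the points $k\cdot\widehat d$ modulo $a$ would be a relation of length $O(R)$ that fails for $d^*$. This is impossible when $c$ is small. The points $u+k\cdot\widehat d$ thus lie in distinct mesh cells, so $n_j\le|A_j|/h$, and (5.4) follows.

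In (iii), at most one of the functions $(\alpha_j-1/2)_+$ is nonzero at any point. The sum of their variations is therefore at most $2V$. By the coarea formula, we can choose $\lambda$ so that the sets $A_j$ consist, up to null sets, of $N_j$ intervals with $\sum_jN_j\lesssim V$. By (2.3), the points $k\cdot\widehat d$ have mutual distances $\gtrsim R^{-D-1}$ modulo $a$. Hence $n_j\lesssim N_j+R^{D+1}|A_j|$. Since $R^{D+1}\lesssim V$, we obtain (5.4) again.

*Step 3: comparison.* By (5.1) and (5.2), every $k\in\mathcal K$ satisfies
$$\sum_j|A_j\cap(A_j-k\cdot\widehat d)|\ge a-O\big(R(\mathcal Q(\alpha)+V^{-1})\big).$$
By Hölder's inequality and $n_j\le R^D$, the average of the left-hand side over $\mathcal K$ is at most
$$\sum_j|A_j|\frac{n_j}{R^D}\le\Big(\sum_j|A_j|^p\Big)^{1/p}\Big(\sum_j\frac{n_j}{R^D}\Big)^{1/q}.$$
The last factor is $O(R)$ by (5.4). Together with (5.3), this yields
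$$1\lesssim R\big(\Phi_M(\alpha)+V^{-1}+M^{-1/q}\big).$$
Since $R\lesssim V^{1/q}$ and $M\ge V^2$, the quantity $R(V^{-1}+M^{-1/q})$ tends to zero as $V\to\infty$. Hence $\Phi_M(\alpha)\gtrsim1/R$. ∎

We now realize $\Phi_M$, up to constants, as a Bolza functional. Suppose that $U$ satisfies (3.2). Put $\chi(s)=\min\{1,(2-s)_+\}$ and take
$$C=U(S_M-\bar\alpha),\quad F(x,y,t)=\{\tfrac13\chi(\|y_m\|)y_m\},\quad\|x_0\|=T+3,\quad\varphi(x)=\|x-x_0\|. \tag{5.5}$$
These data satisfy (H1), and every trajectory has norm at least 3 on $[0,T]$. Define
$$f_0\big(U(\alpha-\bar\alpha),U(\alpha'-\bar\alpha)\big)=1-\alpha\cdot\alpha'$$
on $C\times C$, and put $f_0=0$ when either argument has norm at least 3. This function is Lipschitzian with a constant independent of $M$. Extend it to $X^2$ with the same constant and with values in $[0,1]$. Put $f=c\sum_{i=1}^mf_0(y_i,y_m)$, with $c=c(m)>0$ small enough for (H2).

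In either scheme, the initial function $x(u-L)=U(\alpha(u)-\bar\alpha)$ then has cost
$$c\,\mathcal Q(\alpha)+\frac13\Big\|U\int_0^L(\alpha(u)-\bar\alpha)\,du\Big\|\asymp\Phi_M(\alpha). \tag{5.6}$$

**Theorem 3 (loss caused by mixing).** *Let $\dim X=\infty$, let $p\in(1,2]$ satisfy $p\ge p_X$, and let $\Delta$ be regular.*

(i) *Every rounding satisfies $e(h)\gtrsim h^{1/(D+q)}$.*

(ii) *If $\Delta$ is Diophantine, there is a single problem in $\mathcal P$, with constant convex $C$ and single-valued $F$, such that $\inf(P)=0$ and*
$$\inf(P_h)\gtrsim\frac{h^{1/(D+q)}}{\log(1/h)}$$
*for all small $h$ and all roundings.*

*Proof.* (i) If $\rho_h<h^{-1/(D+q)}$, apply Theorem 2. Otherwise use (5.5) with $M\ge h^{-2}$, and combine (5.6) with Lemma 5(i),(ii).

(ii) Put $M_l=2^{4^l}$ for $l\ge1$. We choose maps $U_l$ on $\mathbb R^{M_l}$ satisfying (3.2), with ranges $X_l$, by Mazur's construction. After choosing $X_1,\dots,X_l$, take finitely many norm-one functionals that norm their sum within a factor 2. Choose all later ranges in the common kernel of these functionals. This is possible because finite codimension does not change $p_X$. Every convergent series with $z_l\in X_l$ then satisfies
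$$\|z_j\|\le4\Big\|\sum_lz_l\Big\|\quad\text{for all }j. \tag{5.7}$$

In the construction (5.5), replace $C$ by the compact convex set
$$\Big\{\sum_l2^{-l}U_l(\alpha^l-\bar\alpha^l)\ \Big|\ \alpha^l\in S_{M_l}\Big\},$$
where $\bar\alpha^l$ is the barycenter of $S_{M_l}$. On $C\times C$ replace $f_0$ by $\sum_l4^{-l}(1-\alpha^l\cdot\alpha'^{\,l})$. By (5.7), the coordinate $\alpha^l$ is an $O(2^l)$-Lipschitzian function of the point of $C$. Hence the new $f_0$ is Lipschitzian, and we complete the definition of $f$ as before.

In either scheme, (5.7) gives
$$4^{-j}\Phi_{M_j}(\alpha^j)\lesssim\text{cost}\lesssim\sum_l2^{-l}\Phi_{M_l}(\alpha^l)\quad\text{for every }j.$$
The functions $\alpha^l$ can be chosen independently, so Lemma 5(i) gives $\inf(P)=0$. For $(P_h)$, take the least $j$ with $M_j\ge h^{-2}$. Then $4^j\lesssim\log(1/h)$. Lemma 5(ii) applies by Proposition 1(iii) and the inequality $q\ge2$, and it gives the stated estimate. ∎

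## 6. Exact order of discrete approximations

The estimates of the last two sections match, which gives the main result.

**Theorem 4 (exact order of Euler's method).** *Let $\dim X=\infty$, and let the errors be taken over the class* (H1), (H2).

(i) *Suppose that $X$ has type $p=p_X>1$. For every regular $\Delta$, every small $h$, and every rounding,*
$$e(h)\asymp E(h)\asymp h^{1/(D+q)}+\rho_h^{-1}.$$
*If $\Delta$ is Diophantine, as almost every $\Delta$ is, then*
$$e(h)\asymp E(h)\asymp h^{1/(D+q)}.$$

(ii) *Without any assumption on the type of $X$, let $q_X\in[2,\infty]$ be conjugate to $p_X$. For every Diophantine $\Delta$ and every choice of roundings,*
$$\lim_{h\to0}\frac{\log e(h)}{\log h}=\lim_{h\to0}\frac{\log E(h)}{\log h}=\frac1{D+q_X},$$
*where $1/\infty=0$.*

*Proof.* The first assertion of (i) follows from Theorems 1–3 and $e(h)\le E(h)$. For Diophantine delays, Proposition 1(iii) gives $\rho_h^{-1}\lesssim h^{1/(D+2)}\le h^{1/(D+q)}$, which proves the second.

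For (ii) with $p_X>1$, use Theorem 3 with $p=p_X$ and let $p\uparrow p_X$ in Theorem 1. If $p_X=1$, use $E(h)\lesssim1$ and let $p\downarrow1$ in Theorem 3. ∎

**Remark 2.** The estimate of $E(h)$ also applies to an endpoint constraint $x(T)\in\Omega$. Let $v(s)$ and $v_h(s)$ be the continuous and discrete optimal values with target $\Omega+s\mathbb B$. For every $s>E(h)$, the definition of $E(h)$ gives
$$v(2s)-s\le v_h(s)\le v(0)+s.$$
Theorem 1 thus supplies an enlargement of the target that can be fixed in advance. In Mordukhovich, Wang and Wang (2008), the enlargement is defined through the optimal trajectory.

**Remark 3.** Two cases are not settled here. The first is that of nonregular delays, which require $m\ge4$ and lie in a countable union of hyperplanes. The second is the exact order in finite dimensions. For $2\le\dim X<\infty$ and Diophantine delays with $D\ge1$, Theorems 1 and 2 give
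$$h^{1/D}\lesssim e(h)\le E(h)\lesssim h^{1/(D+2)}.$$
Even in the plane, therefore, no positive order holds for all numbers of delays.

## 7. Initial functions of bounded variation

One might try to avoid the loss of order by using a nonuniform mesh, a better interpolation of the initial function, or a more accurate integrator. To test this, we keep the delays and the dynamics exact and restrict only the total variation of the initial function. Define
$$b(V):=\sup_{\mathcal P}\Big(\inf\big\{J[x]\ \big|\ x\text{ is feasible for }(P),\ \operatorname{var}_{[-\Delta_m,0)}x\le V\big\}-\inf(P)\Big).$$

**Theorem 5 (exact order under a variation constraint).** *Let $X$ be infinite-dimensional and have type $p=p_X>1$, and let $\Delta$ be Diophantine. Then, for all large $V$,*
$$b(V)\asymp V^{-1/(D+q)}.$$

*Proof.* For the upper estimate, take both schemes exact. Put $w=K/V$, with a large constant $K$, and $R=\lfloor w^{-1/(D+q)}\rfloor$. If $D\ge1$, then by (2.3) the numbers $k\cdot g$, $k\in Q$, have mutual distances
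$$\gtrsim R^{-D-1}\ge w^{(D+1)/(D+q)}.$$
These distances exceed $w$ for large $V$, so Lemma 3 applies. It gives a chart with $\beta\lesssim1/R$, $\mu\lesssim R^Dw$, displacement $O(w)$, and $\nu\lesssim1/w$. Choose $K$ so that $2\nu+L\le V$ for large $V$.

By Lemma 2, every feasible arc can be replaced by one whose initial function has variation at most $V$. The cost changes by
$$O\big(R^{-1}+w^{1/2}+(R^Dw)^{1/q}\big)=O\big(V^{-1/(D+q)}\big).$$

For the lower estimate, use (5.5) with $M\ge16V^2$. Then $\inf(P)=0$ by Lemma 5(i). By (3.2), an initial function of variation at most $V$ corresponds to an $\alpha$ of variation at most $4V$. Lemma 5(iii) and (5.6) show that its cost is $\gtrsim V^{-1/(D+q)}$. ∎

An admissible initial function that is piecewise constant or piecewise linear with $N$ pieces has variation $O(N)$, wherever the knots are placed. Under the assumptions of Theorem 5, such functions therefore cannot guarantee a better order than $N^{-1/(D+q)}$, which is the order of Euler's method with $N$ steps.
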